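\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Op}{O_{\prec}}

\title{A fourth moment obstruction to the local semicircle law\\ with imprimitive variance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be an $N\times N$ matrix with independent centred entries, bounded normalized moments, and doubly stochastic variances of size at most $1/M\le N^{-\delta}$. Assuming a spectral gap, Ajanki, Erd\H{o}s and Kr\"uger proved the local Marchenko--Pastur law at the hard edge down to singular values of size about $1/M$. We show that local mixing of the variance profile can improve this scale to $M^{-2}$, but not to any higher power. We construct real examples that mix over an arbitrarily large power of $M$ indices and in which a fraction $c(M\log M)^{-2}$ of the singular values is superpolynomially small. Their spectral gap is $M^{-2}$ up to logarithms. The effect can be produced by changing fourth moments while keeping all variances fixed. Conversely, for every profile that mixes over $M^{10}$ indices, we prove the law on the imaginary axis down to $M^{-2+\gamma}$, without a gap assumption.
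\end{abstract}

\section{Model and results}

The small singular values of an $N\times N$ matrix $X$ are described by the resolvent $G(z)=(H-z)^{-1}$, $z=E+\ii\eta$, of
\begin{equation}\label{H}
H=\begin{bmatrix}0&X^*\\ X&0\end{bmatrix}
\end{equation}
near $z=0$. The variance matrix of $H$ is imprimitive, and its eigenvalue $-1$ makes the usual stability analysis singular at this point. Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK} found an identity that removes the singularity. It follows that the origin behaves like any other bulk energy on scales above $1/M$, where $1/M$ bounds the variances.

In their generality this scale cannot be improved, since $X$ may be a direct sum of $M\times M$ blocks. That obstruction is present at every energy, and it is absent when the variance matrix mixes over much more than $M$ indices. In this paper we ask whether the origin then continues to behave like the rest of the bulk. We find a second obstruction, specific to the origin, at the scale $M^{-2}$.

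Let the entries of $X$ be independent, centred, and real or complex. Put $s_{ij}:=\E|h_{ij}|^2$ and $S:=(s_{ij})_{i,j=1}^{2N}$. We always assume that $\E|h_{ij}|^p\le C_ps_{ij}^{p/2}$ for all $p$, and that the following two conditions hold.
\begin{itemize}
\item[(A1)] \textbf{Small variances:} $s_{ij}\le 1/M$, where $N^\delta\le M\le N$ for a fixed $\delta>0$.
\item[(A2)] \textbf{Stochasticity:} $\sum_js_{ij}=1$ for every $i$.
\end{itemize}
We measure global and local mixing by
\begin{equation}\label{gK}
g:=1-\lambda_2(S),\qquad \frac1K:=\max_{i,j}\,(S^\ell)_{ij},\qquad \ell:=\lceil(\log N)^2\rceil .
\end{equation}
Here $\lambda_2$ is the second largest eigenvalue, counted with multiplicity. The spectrum of $S$ is symmetric, so $g$ is also the gap above $-1$. The number $K\in[M,N]$ says over how many indices the random walk $S$ mixes in $\ell$ steps.

Let $m(z)$ be the Stieltjes transform of the semicircle law and set
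\[
\Lambda(z):=\max_{i,j}|G_{ij}(z)-m(z)\delta_{ij}| .
\]
An event holds \emph{with overwhelming probability} if its complement has probability at most $N^{-D}$ for every fixed $D$ and all large $N$. We write $Y\prec Z$ if, for every fixed $\eps>0$, we have $Y\le N^\eps Z$ with overwhelming probability, uniformly in all indices and spectral parameters. The notation $Y=\Op(Z)$ means $|Y|\prec Z$.

\medskip
\noindent\textbf{The ring ensemble.}
Fix positive integers $b_\pm$ and centred real random variables $\xi_\pm$ with variance one and all moments finite. Let $M_\pm:=b_\pm M$, let $n$ be a common multiple of $M_+$ and $M_-$, let $L\ge2$, and put $N:=2Ln$. As always, $M\ge N^\delta$. For $x=(x_k)_{k\in\mathbb Z/2L\mathbb Z}$ with $x_k\in\R^n$, define
\begin{equation}\label{ring}
(Xx)_k:=\tfrac1{\sqrt2}\,(A_kx_k+B_kx_{k-1}).
\end{equation}
The $n\times n$ matrices $A_k$ have $N(0,1/n)$ entries. For $1\le k\le L$, the matrix $B_k$ is block diagonal with $M_+\times M_+$ blocks, whose entries are copies of $\xi_+/\sqrt{M_+}$. For $-L<k\le0$ we use $M_-$ and $\xi_-$ instead. All entries are independent.

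Conditions (A1) and (A2) hold, and for large $N$
\begin{equation}\label{ringgK}
K\ge n/2,\qquad g=1-\cos\frac{\pi}{2L}\asymp L^{-2}.
\end{equation}
Indeed, $S=(S_A+S_B)/2$ with $S_A,S_B$ doubly stochastic. Every product containing $S_A$ has entries at most $1/n$, so $1/K\le1/n+2^{-\ell}$. The indices of $H$ form $2L$ row layers and $2L$ column layers of size $n$. On vectors that are constant on layers, $S$ is the simple random walk on a cycle of length $4L$. On their orthogonal complement $S_A=0$, so $S$ has norm at most $1/2$ there.

The two halves of the ring are compared by the number
\begin{equation}\label{nu}
\nu:=\frac{3\,\E\xi_+^4-5}{24\,b_+}-\frac{3\,\E\xi_-^4-5}{24\,b_-}.
\end{equation}

\begin{theorem}\label{lower}
Consider a ring ensemble with $\nu\ne0$.
\begin{itemize}
\item[(i)] For every $\nu'\in(0,|\nu|)$ there is $c>0$ with the following property. If $n\ge M^3$ and $L\ge M(\log M)^2$, then with overwhelming probability $X$ has at least $\nu'n/M$ singular values below $e^{-cL/M}$.
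\item[(ii)] There is $c>0$ such that, for every $L\ge2$ and every $\eta$ with $M^2n^{-1/4}\le\eta\le1/M$, with overwhelming probability
\begin{equation}\label{lowererr}
\Lambda(\ii\eta)\ \ge\ c\,\min\Big\{1,\frac1{M\sqrt{\eta+g}}\Big\}.
\end{equation}
\end{itemize}
\end{theorem}

The next theorem shows that these examples are extremal, and that their bad behaviour does not extend to the rest of the bulk.

\begin{theorem}\label{upper}
Let $H$ be any matrix \eqref{H} satisfying the moment condition, (A1) and (A2). Fix $\gamma>0$.
\begin{itemize}
\item[(a)] If $\gamma\le|E|\le2-\gamma$ and $N^\gamma/K\le\eta\le2$, then $\Lambda(z)\prec M^{-1/2}+(K\eta)^{-1/2}$.
\item[(b)] If $z=\ii\eta$ with $(M^2/K)^{1/4}\le\eta\le2$ and $\eta+g\ge M^{-2+\gamma}$, then
\begin{equation}\label{uppererr}
\Lambda(z)\prec\frac1{\sqrt M}+\frac1{M\sqrt{\eta+g}},\qquad
\Big|\frac1{2N}\Tr G(z)-m(z)\Big|\prec\frac1M+\frac1{M^2(\eta+g)}.
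\end{equation}
\item[(c)] Suppose that the law of $X$ is invariant under a group of row and column permutations that is transitive on the rows and on the columns. Then (b) holds with $g$ replaced by $1$.
\end{itemize}
\end{theorem}

These statements should be compared with the following result.

\begin{theorem}[{\cite[Theorem 1.1]{AEK}}]\label{old}
Assume in addition that $\mathrm{Spec}(S)\subset[-\rho,\rho]\cup\{-1,1\}$ for a fixed $\rho<1$. Then, for $|z|\le10$ and $\eta\ge M^{-1+\gamma}$,
\[
\Lambda(z)\prec\sqrt{\frac{\Im m(z)}{M\eta}}+\frac1{M\eta},\qquad
\Big|\frac1{2N}\Tr G(z)-m(z)\Big|\prec\frac1{M\eta}.
\]
\end{theorem}

For $K\ge M^{10}$, Theorem \ref{upper}(b) drops the spectral assumption and replaces the scale $M^{-1}$ by $M^{-2}$ on the imaginary axis. By \eqref{lowererr}, its entrywise error is optimal up to factors $N^\eps$ when $M^{-2+\gamma}\le\eta+g\le M^{-1}$. Also, the exponent $2$ in the condition on $\eta+g$ cannot be increased. Both facts remain true if $K$ is required to exceed any fixed power of $M$, because $n$ may be any such power when $\delta$ is small. The gap of the examples in Theorem \ref{lower}(i) tends to zero, and Theorem \ref{upper}(b) shows that this is unavoidable in its range of $\eta$.

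For sample covariance matrices, let $m_{\rm MP}$ be the Stieltjes transform of the Marchenko--Pastur law on $[0,4]$, and put
\[
\mathcal R(\eta):=\frac{N^{-1}\Tr(X^*X+\eta^2)^{-1}}{m_{\rm MP}(-\eta^2)}=\frac{(2N)^{-1}\Tr G(\ii\eta)}{m(\ii\eta)} .
\]
The number of singular values of $X$ in $[0,\eta]$ is at most $2N\eta\,\mathcal R(\eta)$. Hence the two theorems give the following.

\begin{corollary}[Threshold at the hard edge]\label{cor}
If $K\ge M^{10}$, then $|\mathcal R(\eta)-1|\prec M^{-1}+(M^2\eta)^{-1}$ for $M^{-2+\gamma}\le\eta\le1$, and $X$ has $\Op(N/M^2)$ singular values in $[0,M^{-2}]$.

For a ring ensemble with $\nu\ne0$, $n\ge M^3$ and $L=\lceil M(\log M)^2\rceil$, with overwhelming probability at least $cN/(M\log M)^2$ singular values lie below $e^{-c(\log M)^2}$, and
\[
\mathcal R(\eta)\ge\frac{c}{\eta\,(M\log M)^2},\qquad N^{-1}\le\eta\le1 .
\]
\end{corollary}

Below the threshold, the variances do not determine the density even to leading order. Take $b_+=b_-=1$, and take $L$ as in the corollary. If both $\xi_\pm$ are Gaussian, Theorem \ref{upper}(c) applies and gives $\mathcal R(\eta)=1+\Op(1/M)$ down to $\eta=(2M^2/n)^{1/4}$. If $\xi_-$ is replaced by a random sign, then $S$ does not change, but $\nu=1/4$ and $\mathcal R(M^{-2-\gamma})$ diverges for small fixed $\gamma>0$. There are also purely Gaussian examples: $b_+=1$ and $b_-=2$ give $\nu=1/12$.

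We do not claim that the restriction $\eta\ge(M^2/K)^{1/4}$ is optimal, and near the origin we treat only $E=0$. Our examples are real, and we prove no lower bound for complex Gaussian entries.

We close with some remarks on earlier work. Hard-edge local laws were proved in \cite{CMS,BYY} for constant variances and in \cite{Alt} for non-stochastic profiles with variances $O(1/N)$. For shifted Gaussian matrices with a symmetric or transitive profile, Han \cite{Han} bounds the expected number of small singular values at scale $M^{-1/2}$. He also identifies the slow antisymmetric modes as the obstacle to a finer law. The use of transitivity in part (c) appears there as well. For primitive band matrices, local laws below the scale $1/M$ were obtained in \cite{Diff,YY,ER}. Part (a), which is included for contrast, follows the method of \cite{Diff}.

Zero modes at a domain wall go back to \cite{SSH}, and their relation to the signs of Lyapunov exponents in disordered chiral chains is known \cite{Brouwer,GS}. Shapiro \cite{Sha} applied Newman's formula \cite{New} for these exponents to Gaussian chiral band matrices. Theorem \ref{lower}(i) uses this mechanism. What appears to be new is that fourth moments create such a wall when the variances are exactly balanced, and that this effect determines the optimal scale of the local law.

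\section{Three lemmas on the imaginary axis}

In this section $z=\ii\eta$ with $0<\eta\le2$. We call the two blocks of indices in \eqref{H} the \emph{sides}, and label them by $\sigma_i=\pm1$. We have $G=(H+\ii\eta)(H^2+\eta^2)^{-1}$, and $H^2$ is block diagonal. Therefore $|G_{ij}|=|G_{ji}|$ for all $i,j$, and $G_{ij}=\overline{G_{ji}}$ when $\sigma_i\ne\sigma_j$. Moreover,
\[
G_{ii}=\ii v_i,\quad 0<v_i\le1/\eta,\qquad m=\ii u,\quad u^2+\eta u=1,\quad 2/5<u<1 .
\]
The diagonal of $(H-\ii\eta)G=1$ gives
\begin{equation}\label{flux}
\eta v_i+\sum_jJ_{ij}=1,\qquad J_{ij}:=\Re(h_{ij}G_{ji})=J_{ji}.
\end{equation}
Summing against $\sigma_i$ yields $\sum_i\sigma_iv_i=0$, which is the identity of \cite{AEK}. Thus \eqref{flux} is a local form of that identity. We first compute how $J_{ij}$ depends on $h_{ij}$.

\begin{lemma}\label{ranktwo}
Let $\sigma_i\ne\sigma_j$ and $h:=h_{ij}$. Let a tilde refer to the matrix in which $h_{ij}$ and $h_{ji}$ are set to zero. Put
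\[
t:=\widetilde G_{ji},\quad q:=|t|^2+\tilde v_i\tilde v_j,\quad x:=\Re(ht),\quad y:=|h|^2q,\quad \Delta:=1+2x+y .
\]
Then
\begin{equation}\label{rt1}
v_i=\frac{\tilde v_i}\Delta,\qquad v_j=\frac{\tilde v_j}\Delta,\qquad G_{ji}=\frac{t+\bar hq}\Delta,\qquad J_{ij}=\frac{x+y}\Delta,
\end{equation}
and
\begin{equation}\label{rt2}
\frac q\Delta=|G_{ji}|^2+v_iv_j,\qquad \frac1\Delta=1-2J_{ij}+|h|^2\big(|G_{ji}|^2+v_iv_j\big).
\end{equation}
In particular, on any event where $|G_{ji}|\prec M^{-1/2}$ and $v_i,v_j\prec1$, we have
\begin{equation}\label{rt3}
\Delta=1+\Op(M^{-1}),\qquad q=v_iv_j+\Op(M^{-1}),\qquad |t|\prec M^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
By the Schur complement formula, the restriction of $G$ to $\{i,j\}$ is
\[
\left(\begin{bmatrix}\ii\tilde v_i&\bar t\\ t&\ii\tilde v_j\end{bmatrix}^{-1}+\begin{bmatrix}0&h\\ \bar h&0\end{bmatrix}\right)^{-1}
=\frac1\Delta\begin{bmatrix}\ii\tilde v_i&\bar t+hq\\ t+\bar hq&\ii\tilde v_j\end{bmatrix}.
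\]
This is \eqref{rt1}. Taking the determinant gives the first identity in \eqref{rt2}, and the second follows by substitution. Since $|h|\prec M^{-1/2}$, \eqref{rt2} gives the first two bounds in \eqref{rt3}. The last one follows from $t=\Delta G_{ji}-\bar hq$.
\end{proof}

The second lemma is deterministic. It says that a \emph{symmetric} perturbation of the variances is amplified only by $(\eta+g)^{-1/2}$. We write $\langle\theta\rangle:=(2N)^{-1}\sum_i\theta_i$ and $\|\theta\|_p:=\langle|\theta|^p\rangle^{1/p}$.

\begin{lemma}\label{stab}
Let $\eps_{ij}=\eps_{ji}$ be real with $|\eps_{ij}|\le\eps\le1$. Suppose that $w_i=ue^{\theta_i}$, with $|\theta_i|\le1/2$, solves
\[
\eta w_i+\sum_js_{ij}e^{\eps_{ij}}w_iw_j=1,\qquad 1\le i\le 2N.
\]
Then for $p=2,6,10,\dots$,
\[
\|\theta\|_p\le\frac{C_p\,\eps}{\sqrt{\eta+g}},\qquad |\langle w\rangle-u|\le C\Big(\eps+\frac{\eps^2}{\eta+g}\Big).
\]
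If $w$ is constant on each side, then $|\theta_i|\le\eps/2$ for all $i$.
\end{lemma}

\begin{proof}
Put $\theta_{ij}:=\theta_i+\theta_j$. Subtracting $\eta u+u^2=1$ and dividing by $u$ gives
\begin{equation}\label{theta}
\eta(e^{\theta_i}-1)+u\sum_js_{ij}\big(e^{\theta_{ij}+\eps_{ij}}-1\big)=0 .
\end{equation}
Write the two brackets as $c_i\theta_i$ and $c_{ij}(\theta_{ij}+\eps_{ij})$, where $c_i$ and $c_{ij}=c_{ji}$ lie in $[e^{-2},e^2]$. Let $\omega_{ij}$ be the mean value of $(p-1)x^{p-2}$ over $x$ between $-\theta_j$ and $\theta_i$. Then
\[
\theta_i^{p-1}+\theta_j^{p-1}=\omega_{ij}\theta_{ij},\qquad 0\le\omega_{ij}\le p\,(\theta_i^{p-2}+\theta_j^{p-2}).
\]
Multiply \eqref{theta} by $\theta_i^{p-1}$, sum over $i$ and symmetrize:
\[
\eta\sum_ic_i\theta_i^p+\frac u2\sum_{i,j}s_{ij}c_{ij}\omega_{ij}\,\theta_{ij}(\theta_{ij}+\eps_{ij})=0 .
\]
Since $\theta_{ij}(\theta_{ij}+\eps_{ij})\ge(\theta_{ij}^2-\eps^2)/2$, we obtain
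\begin{equation}\label{energy}
\eta\|\theta\|_p^p+\frac1{2N}\sum_{i,j}s_{ij}\omega_{ij}\theta_{ij}^2\le C_p\,\eps^2\|\theta\|_p^{p-2}.
\end{equation}

To use the gap, set $\phi_i:=\sigma_i\theta_i$ and $\psi_i:=\phi_i^{p/2}$, and note that $p/2$ is odd. If $s_{ij}>0$, then $\sigma_j=-\sigma_i$, and the Cauchy--Schwarz inequality gives
\[
(\psi_i-\psi_j)^2=\Big(\int_{-\theta_j}^{\theta_i}\frac p2\,x^{p/2-1}\,dx\Big)^2\le C_p\,\omega_{ij}\theta_{ij}^2 .
\]
Also $\sum_{i,j}s_{ij}(\psi_i-\psi_j)^2\ge2g\sum_i(\psi_i-\langle\psi\rangle)^2$. Define the real number $\phi_*$ by $\phi_*^{p/2}=\langle\psi\rangle$. Then $|\phi_i-\phi_*|^p\le2^p(\psi_i-\langle\psi\rangle)^2$. Hence the second term in \eqref{energy} is at least $c_pg\|\phi-\phi_*\|_p^p$.

Summing \eqref{theta} against $\sigma_i$ cancels the double sum and gives
\begin{equation}\label{balance}
\sum_i\sigma_i(e^{\theta_i}-1)=\sum_ic_i\phi_i=0 .
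\end{equation}
Thus $|\phi_*|\le C\|\phi-\phi_*\|_1$, and so $\|\theta\|_p\le C\|\phi-\phi_*\|_p$. Now \eqref{energy} gives $(\eta+g)\|\theta\|_p^2\le C_p\eps^2$.

Averaging \eqref{theta} over $i$ gives $(\eta+2u)\langle\theta\rangle=O(\eps+\|\theta\|_2^2)$, which implies the bound on $\langle w\rangle-u$. Finally, if $\theta$ is constant on each side, it is constant by \eqref{balance}. Then \eqref{theta} forces $|2\theta|\le\eps$.
\end{proof}

\begin{lemma}\label{conc}
Let $\pi$ be a deterministic probability vector with $\pi_k\le1/K'$ for all $k$. Then
\[
\Big|\sum_k\pi_k(v_k-\E v_k)\Big|\prec(K'\eta^4)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $G^{(I)}$ denote the resolvent of $H$ with the indices in $I$ deleted. Let $j$ run over the indices that correspond to the rows of $X$. Put $f:=\sum_k\pi_kG_{kk}$ and $f_j:=\sum_{k\ne j}\pi_kG^{(j)}_{kk}$. Then $f_j$ does not depend on row $j$, and $f-f_j=\sum_k\pi_kG_{kj}G_{jk}/G_{jj}$. The Ward identity $\sum_k|G_{kj}|^2=v_j/\eta$ gives
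\[
|f-f_j|\le\frac1{K'\eta},\qquad \sum_j|f-f_j|\le\eta^{-2}\max_jv_j^{-1}.
\]
By Jensen's inequality, $v_j^{-1}\le\eta^{-1}(\eta^2+\sum_k|h_{jk}|^2)$. Consequently
\[
\sum_j|f-f_j|^2\le\frac1{K'\eta^4}\max_j\Big(4+\sum_k|h_{jk}|^2\Big).
\]
Reveal the rows one at a time, and let $\E_j$ be the corresponding conditional expectations. The martingale differences of $f$ are $(\E_j-\E_{j-1})(f-f_j)$. We apply Burkholder's inequality, followed by Stein's inequality \cite{Stein}, which states that $\|(\sum|\E_jY_j|^2)^{1/2}\|_{L^p}\le C_p\|(\sum|Y_j|^2)^{1/2}\|_{L^p}$ for $1<p<\infty$. This gives $\|f-\E f\|_{L^p}\le C_pN^{1/p}(K'\eta^4)^{-1/2}$ for all $p\ge2$, and Markov's inequality finishes the proof.
\end{proof}

We will also use the standard large deviation bounds \cite{EKYY,Diff}. If $\zeta$ is a vector of independent centred variables with uniformly bounded moments, and $a$ and $Q$ are independent of $\zeta$, then
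\begin{equation}\label{LD}
|a^*\zeta|\prec\|a\|,\qquad \Big|\zeta^*Q\zeta-\sum_kQ_{kk}\E|\zeta_k|^2\Big|\prec\|Q\|_{\rm HS}.
\end{equation}
Here $\|a\|$ is the Euclidean norm. Whenever we take the expectation of a $\prec$ bound, the ratio of the two sides has polynomially bounded moments, so the exceptional event is negligible.

\section{Proof of Theorem \ref{lower}}

Rotating the ring by $L$ exchanges its two halves, so we may assume $\nu>0$.

\subsection{A single block}

Let $Y$ be an $M\times M$ matrix of independent copies of $\xi/\sqrt M$, where $\xi$ is one of $\xi_\pm$. Define
\[
F_M(\tau):=\frac1M\,\E\Tr(1+\tau Y^TY)^{-1},\qquad F_\infty(\tau):=\frac2{1+\sqrt{1+4\tau}} .
\]
By the Marchenko--Pastur theorem and Vitali's theorem, $F_M\to F_\infty$ together with derivatives, locally uniformly on $(0,\infty)$. In particular, $-F_M'$ and $(\tau F_M)'$ lie between positive constants on $[1,3]$ for large $M$. Note that $F_\infty(2)=1/2$ and $F_\infty'(2)=-1/12$. Hence $\tau F_M(\tau)=1$ has a unique solution $\tau_M\in[1,3]$, and $\tau_M\to2$.

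The next lemma is a form of the known $1/M$ correction to the Marchenko--Pastur law \cite{BS,PZ}. We derive it from Lemma \ref{ranktwo}.

\begin{lemma}\label{block}
As $M\to\infty$,
\[
F_M(\tau_M)=\frac12+\frac{3\,\E\xi^4-5}{24M}+o(M^{-1}).
\]
\end{lemma}

\begin{proof}
Use the notation of Section 2 with $X=Y$ and $\eta=\tau_M^{-1/2}$. Fix $i,j$ on opposite sides. Then $\eta\,\E v_i=F_M(\tau_M)=\eta^2$, and $u^2\to1/2$. The rows of $Y$ are exchangeable, and so are its columns. Hence \eqref{flux} gives
\begin{equation}\label{b1}
1=\eta^2+M\,\E J_{ij}.
\end{equation}
Theorem \ref{old} applies to $Y$. It gives \eqref{rt3}, $q=u^2+\Op(M^{-1/2})$ and $|x|+y\prec M^{-1}$. The averages of $v$ over the two sides coincide, and by the same theorem they equal $u+\Op(1/M)$. Averaging over all pairs $i,j$ on the given sides therefore yields
\[
\E v_iv_j=\eta^2+o(M^{-1}),\qquad |\E G_{ji}|\le\frac1{M\eta},\qquad
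\E G_{ji}^2=-\frac{\tau_M^2F_M'(\tau_M)}M=\frac{1+o(1)}{3M}.
\]
Expanding \eqref{rt1}, we get
\begin{align*}
G_{ji}&=t+hq+\Op(M^{-3/2}),\\
v_iv_j&=\tilde v_i\tilde v_j(1-4x-2y)+\Op(M^{-2}),\\
J_{ij}&=x+y-2x^2-3xy-y^2+\Op(M^{-3}).
\end{align*}
Recall that $h$ is independent of $t$, $\tilde v_i$ and $\tilde v_j$. The first line gives $\E t=O(1/M)$, hence $\E(tq)=o(M^{-1/2})$. It also gives $M\,\E t^2\to\frac13-\frac14=\frac1{12}$. The second line gives $\E\tilde v_i\tilde v_j=\eta^2+\frac1{2M}+o(M^{-1})$. By the third line,
\begin{align*}
M\,\E J_{ij}&=\E\tilde v_i\tilde v_j-\E t^2-\frac{3\,\E\xi^3}{\sqrt M}\,\E(tq)-\frac{\E\xi^4}M\,\E q^2+o(M^{-1})\\
&=\eta^2+\frac{5-3\,\E\xi^4}{12M}+o(M^{-1}).
\end{align*}
Insert this into \eqref{b1} and recall that $\eta^2=F_M(\tau_M)$.
\end{proof}

Let $F_\pm$ be the function $F_{M_\pm}$ built from $\xi_\pm$. Let $\kappa_\pm$ be its value at the solution of $\tau F_\pm(\tau)=1$. Then
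\begin{equation}\label{kappa}
\kappa_\pm\to\frac12,\qquad \kappa_+-\kappa_-=\frac{\nu+o(1)}M .
\end{equation}

\subsection{Transfer matrices and part (i)}

The equation $(Xx)_k=0$ reads $x_k=\mathcal T_kx_{k-1}$ with $\mathcal T_k:=-A_k^{-1}B_k$. We will see that $\kappa_\pm$ is the proportion of contracting directions on the corresponding half of the ring.

An $M\times M$ matrix of independent copies of a fixed variable of variance one is singular with probability at most $2e^{-cM}$ \cite{LTV}. In this subsection we condition all blocks to be invertible. This preserves independence and all statements that hold with overwhelming probability.

For an invertible matrix $P$, let $\mathsf s_r(P)$ be its $r$-th largest singular value. Let $d_r(P)$ be the distance from its $r$-th column to the span of the preceding columns. Equivalently, $d_r(P)=R_{rr}$ in the decomposition $P=QR$, with $Q$ orthogonal and $R$ upper triangular with positive diagonal. Hence
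\begin{equation}\label{mult}
d_r(P'P)=d_r(P'Q)\,d_r(P).
\end{equation}
The next lemma is a quantitative version of the known formula for the Lyapunov exponents of isotropic products \cite{New,Kar}.

\begin{lemma}\label{step}
Let $F=F_\pm$ correspond to the half that contains $k$, and let $U$ be an independent Haar orthogonal matrix. For $\tau\in[3/2,5/2]$ and $r:=\lfloor n(1-F(\tau))\rfloor$,
\[
d_r(\mathcal T_kU)^{-2}=\tau F(\tau)+\Op(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
We drop the index $k$. For large $M$ we have $0.4n\le r\le0.6n$. Let $\omega_a$ be the eigenvalues of $B^TB$, and put $\widehat F(\tau'):=n^{-1}\sum_a(1+\tau'\omega_a)^{-1}$. By interlacing, replacing one row of $B$ changes $\widehat F(\tau')$ by at most $1/n$. The bounded differences inequality gives
\begin{equation}\label{Fhat}
\widehat F(\tau')=F(\tau')+\Op(n^{-1/2})
\end{equation}
for deterministic $\tau'>0$. Since $F_\infty(100)<1/10$, at least $0.8n$ of the $\omega_a$ exceed $1/100$, with overwhelming probability. Also $n^{-1}\sum_a\omega_a\prec1$.

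Realize $U$ as the orthogonal factor of a standard Gaussian matrix $\Gamma$. Let $\Gamma_r$ consist of the first $r$ columns of $\Gamma$, and put $Z:=\Gamma_r^TB^TB\Gamma_r$. Then $d_r(B\Gamma)^{-2}=(Z^{-1})_{rr}$. If $Q$ is the orthogonal factor of $BU$, two applications of \eqref{mult} give
\begin{equation}\label{three}
d_r(\mathcal TU)^{-2}=d_r(A^{-1}Q)^{-2}\;d_r(\Gamma)^2\;(Z^{-1})_{rr}.
\end{equation}
The number $d_r(A^{-1}Q)^{-1}$ is the distance from row $r$ of $Q^TA$ to the span of the later rows. So the first two factors in \eqref{three} have the laws of $\chi_r^2/n$ and $\chi^2_{n-r+1}$. Their product is $r(1-r/n)(1+\Op(n^{-1/2}))$.

Given $B$, we can write $Z=\sum_a\omega_a\gamma_a\gamma_a^T$ with independent standard Gaussian vectors $\gamma_a\in\R^r$. Put $Z_a:=Z-\omega_a\gamma_a\gamma_a^T$. The matrix $100Z_a$ dominates a Wishart matrix of dimension $r\le0.6n$ with at least $0.8n-1$ degrees of freedom. Thus $\|Z^{-1}\|\le\|Z_a^{-1}\|\le C/n$ with overwhelming probability.

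Let $\hat\tau:=\Tr Z^{-1}$. By \eqref{LD} and interlacing, $\gamma_a^TZ_a^{-1}\gamma_a=\hat\tau+\Op(n^{-1/2})$. The Sherman--Morrison formula and $\Tr Z^{-1}Z=r$ now give
\[
1-\frac rn=\frac1n\sum_a\frac1{1+\omega_a\gamma_a^TZ_a^{-1}\gamma_a}=\widehat F(\hat\tau)+\Op(n^{-1/2}).
\]
Compare this with \eqref{Fhat} at $\tau'=\tau\pm n^{-1/2}N^\eps$. Since $\widehat F$ is decreasing and $F'\le-c$ on $[1,3]$, we get $\hat\tau=\tau+\Op(n^{-1/2})$.

The law of $Z$ is orthogonally invariant. Concentration on the sphere therefore gives $(Z^{-1})_{rr}=\hat\tau/r+\Op(n^{-3/2})$. Inserting these estimates into \eqref{three} proves the lemma.
\end{proof}

We pass from $d_r$ to singular values by the rank revealing property of a random rotation, as in \cite{DDH}.

\begin{lemma}\label{reveal}
Let $P$ be an invertible $n\times n$ matrix and let $U$ be an independent Haar orthogonal matrix. For $0<x<1$, we have $x\le d_r(PU)/\mathsf s_r(P)\le1/x$ with probability at least $1-Cnx-Ce^{-cn}$.
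\end{lemma}

\begin{proof}
Let $U_r$ consist of the first $r$ columns of $U$, and let $V_r$ consist of the top $r$ right singular vectors of $P$. Then
\[
d_r(PU)\ge\mathsf s_{\min}(PU_r)\ge\mathsf s_r(P)\,\mathsf s_{\min}(V_r^TU_r).
\]
The matrix $V_r^TU_r$ is distributed as a corner of a Haar matrix. It thus has the law of $\Gamma'R^{-1}$, where $\Gamma'$ is the top square and $R$ the triangular factor of an $n\times r$ standard Gaussian matrix. We have $\P(\|R\|>3\sqrt n)\le e^{-cn}$, and $\P(\mathsf s_{\min}(\Gamma')\le x')\le C\sqrt r\,x'$ by \cite{Ed}. This proves the lower bound.

For the upper bound, let $U'$ be $U$ with its columns in reverse order. Then $d_{n+1-r}(P^{-T}U')=1/d_r(PU)$ and $\mathsf s_{n+1-r}(P^{-T})=1/\mathsf s_r(P)$. Apply the lower bound to $P^{-T}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(i)]
Let $\vartheta:=(\nu-\nu')/4$. Define $\tau_\pm$ by $F_\pm(\tau_\pm)=\kappa_\pm\mp\vartheta/M$, and let $r_\pm:=\lfloor n(1-F_\pm(\tau_\pm))\rfloor$. Then $\tau_\pm\to2$. The derivative bounds on $F_\pm$ give
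\[
\tau_+F_+(\tau_+)\ge1+c/M,\qquad \tau_-F_-(\tau_-)\le1-c/M .
\]
Put $P_+:=\mathcal T_L\cdots\mathcal T_1$ and $P_-:=\mathcal T_0\cdots\mathcal T_{-L+1}$.

Take an independent Haar matrix $U_0$, and let $U_k$ be the orthogonal factor of $\mathcal T_kU_{k-1}$. The law of $\mathcal T_k$ is invariant under left multiplication by orthogonal matrices. So $U_k$ is again Haar, and it is independent of $\mathcal T_{k+1}$. By \eqref{mult},
\[
d_r(P_+U_0)=\prod_{k=1}^Ld_r(\mathcal T_kU_{k-1}).
\]
Apply Lemma \ref{step} to every factor, with a union bound. Since $n^{-1/2}\le M^{-3/2}$, we get $d_{r_+}(P_+U_0)\le e^{-cL/M}$ with overwhelming probability, for a smaller $c>0$. The same argument gives an exponential lower bound for $P_-$. As $L/M\ge(\log M)^2\gg\log N$, Lemma \ref{reveal} shows, after decreasing $c$ again, that with overwhelming probability
\[
\mathsf s_{r_+}(P_+)\le e^{-cL/M},\qquad \mathsf s_{r_-}(P_-)\ge e^{cL/M}.
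\]
Thus $P_+$ has norm at most $e^{-cL/M}$ on a subspace $V_+\subset\R^n$ of dimension $n-r_++1$. Likewise $P_-^{-1}$ has norm at most $e^{-cL/M}$ on a subspace $V_-$ of dimension $r_-$. By \eqref{kappa},
\[
\dim(V_+\cap V_-)\ge r_--r_++1\ge n\big(\kappa_+-\kappa_--2\vartheta/M\big)\ge\nu'n/M .
\]

Given $x_0\in V_+\cap V_-$, solve $x_k=\mathcal T_kx_{k-1}$ for the integers $-L<k\le L$. Then $\|x_{\pm L}\|\le e^{-cL/M}\|x_0\|$. Define a vector $\hat x$ on the ring by $\hat x_k:=x_k$ for $|k|<L$ and $\hat x_L:=0$. The only components of $\sqrt2\,X\hat x$ that can be nonzero are $-A_Lx_L$ and $-B_{-L+1}x_{-L}$. With overwhelming probability $\|A_L\|,\|B_{-L+1}\|\le N$, and then
\[
\|X\hat x\|\le Ne^{-cL/M}\|x_0\|\le e^{-cL/(2M)}\|\hat x\| .
\]
The map $x_0\mapsto\hat x$ is linear and injective, so the min-max principle proves the claim.
\end{proof}

\subsection{Proof of part (ii)}

Let $\alpha_k$ and $\beta_k$ be the averages of $\E v_i$ over row layer $k$ and column layer $k$, respectively. Put
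\[
\Theta:=\max_k\max\{|\alpha_k-u|,|\beta_k-u|\},\qquad R:=\lfloor\min\{L,\eta^{-1/2},M\}\rfloor .
\]
By \eqref{ringgK}, $R/M$ is comparable to the minimum in \eqref{lowererr}. Since $n\eta^4\ge M^8$, Lemma \ref{conc} shows that the layer averages of $v$ differ from their expectations by $\Op(M^{-4})$. It therefore suffices to rule out $\Theta\le c_1R/M$ for a small constant $c_1$. Assume this inequality. All constants below are independent of $c_1$.

Since $u\to1$ and $\Theta\le c_1$, the numbers
\[
e_k:=\eta+\beta_k/2,\qquad e_k':=\eta+\alpha_{k-1}/2,\qquad \tau_k:=(2e_ke_k')^{-1}
\]
are close to $1/2$, $1/2$ and $2$. Let $f_k:=F_\pm(\tau_k)$, with the sign of the half that contains $k$.

Let $Y$ be a block of $B_k$, and let $I$ be the set of its $2M_\pm$ row and column indices in $H$. The Schur formula gives
\[
G_{II}=(H_{II}-\ii\eta-\Sigma)^{-1},\qquad \Sigma:=H_{II^c}\,G^{(I)}H_{I^cI}.
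\]
Outside $I$, the rows of $Y$ are coupled only to column layer $k$, through $A_k$. Its columns are coupled only to row layer $k-1$, through $A_{k-1}$. These couplings are independent Gaussians of variance $1/(2n)$, and they are independent of $G^{(I)}$.

By \eqref{LD}, each entry of $\Sigma$ differs from its conditional expectation given $G^{(I)}$ by $\Op(n^{-1/2}\eta^{-1})$. That expectation is diagonal, and its entries are one half of the corresponding layer averages of $G^{(I)}_{ll}$. Replacing $G^{(I)}$ by $G$ is a perturbation of rank $O(M)$ and norm at most $2/\eta$, so it changes these averages by $O(M/(n\eta))$. Altogether, up to $\Op(M^{-4})$ in each entry and hence $\Op(M^{-3})$ in norm, $\ii\eta+\Sigma$ is the diagonal matrix with entries $\ii e_k$ on the rows and $\ii e_k'$ on the columns.

It follows that the two diagonal blocks of $G_{II}$ are
\[
\frac{\ii}{e_k}(1+\tau_kYY^T)^{-1}\quad\text{and}\quad\frac{\ii}{e'_k}(1+\tau_kY^TY)^{-1},
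\]
up to $\Op(M^{-3})$ in norm. Take expected normalized traces and average over the blocks of $B_k$. With $\eps:=M^{-5/2}$, this gives $e_k\alpha_k=f_k+O(\eps)$ and $e_k'\beta_{k-1}=f_k+O(\eps)$. Consequently
\begin{equation}\label{rec}
f_{k+1}-f_k=\eta(\beta_k-\alpha_k)+O(\eps),\qquad
\tau_kf_k=\frac{\alpha_k}{\alpha_{k-1}+2\eta}+O(\eps).
\end{equation}

Define $\chi_\pm$ on a fixed neighbourhood of $1/2$ by $\chi_\pm(F_\pm(\tau)):=\log(\tau F_\pm(\tau))$. Then $\chi_\pm(\kappa_\pm)=0$, and $\chi_\pm(f)\to\log\frac{1-f}f$ in $C^1$. The second relation in \eqref{rec} becomes
\[
\chi_\pm(f_k)=\log\alpha_k-\log\alpha_{k-1}-\log(1+2\eta/u)+O(\eta\Theta+\eps).
\]
The first relation gives $f_k=f_0+O(R\eta\Theta+R\eps)$ for $|k|\le R$. Average over $1\le k\le R$ for the sign $+$, and over $-R<k\le0$ for the sign $-$. The logarithms of $\alpha_k$ telescope. Using $R\eta\le1/R$ and $R\eps\le M^{-3/2}$, we find for both signs
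\begin{equation}\label{both}
\chi_\pm(f_0)=-\log(1+2\eta/u)+O(\Theta/R)+o(M^{-1}).
\end{equation}
The right side is $O(1/M)$, so $f_0-\kappa_\pm=O(1/M)$. Hence $\chi_\pm(f_0)=-4(f_0-\kappa_\pm)+o(M^{-1})$. Subtract the two equations \eqref{both} and use \eqref{kappa}. This gives $4\nu\le Cc_1+o(1)$, which is false for small $c_1$. \qed

\section{Proof of Theorem \ref{upper}}

Let $\Pi(z)$ be the bound on $\Lambda(z)$ claimed in the part under consideration. Fix $\lambda:=N^{-c_0}$ with $c_0>0$ so small that $\Pi\le\lambda^2$ on the corresponding domain. In particular $M^{-1/2}\le\lambda^2$. Put
\[
\Omega(z):=\{\Lambda(z)\le\lambda\},\qquad \Lambda_o:=\max_{i\ne j}|G_{ij}|,\qquad \Psi:=M^{-1/2}+(K\eta)^{-1/2}.
\]
An estimate \emph{on $\Omega$} is understood to be multiplied by the indicator of $\Omega$. On all three domains we have $\eta\ge1/N$ and $c\le|m|\le1$.

Define $\Upsilon_i$ by $-1/G_{ii}=z+\sum_ks_{ik}G_{kk}+\Upsilon_i$. Equivalently,
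\begin{equation}\label{sce}
G_{ii}-m=mG_{ii}\Big(\sum_ks_{ik}(G_{kk}-m)+\Upsilon_i\Big).
\end{equation}
The Schur formula and \eqref{LD} give
\begin{equation}\label{ups}
|\Upsilon_i|\prec\Big(\sum_{k,l\ne i}s_{ik}s_{il}|G^{(i)}_{kl}|^2\Big)^{1/2}+\sum_ks_{ik}\frac{|G_{ki}G_{ik}|}{|G_{ii}|}.
\end{equation}
For an index set $I$ and $a,k\notin I$, we also use the block identities
\begin{equation}\label{minor}
G_{Ia}=-G_{II}\zeta,\qquad G^{(I)}_{ka}=G_{ka}+G_{kI}\zeta,\qquad \zeta_j:=\sum_{l\notin I}h_{jl}G^{(I)}_{la}\quad(j\in I).
\end{equation}

\begin{lemma}\label{off}
On $\Omega$ we have $\Lambda_o+\max_i|\Upsilon_i|\prec\Psi$.
\end{lemma}

\begin{proof}
All estimates are on $\Omega$. There \eqref{ups} gives $|\Upsilon_i|\prec M^{-1/2}+\Lambda_o$, so we only need to bound $\Lambda_o$. Fix $a$ and, following \cite{Diff}, put $T_j:=\sum_ks_{jk}|G_{ka}|^2$.

Let $I$ be a subset of one side with $a\notin I$. Conditionally on $G^{(I)}$, the $\zeta_j$ in \eqref{minor} are independent and centred, with variances $\varsigma_j^2:=\sum_{k\notin I}s_{jk}|G^{(I)}_{ka}|^2$. Their $p$-th absolute moments are at most $C_p\varsigma_j^p$. Since $s_{jk}=0$ for $j,k\in I$, \eqref{minor} gives
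\begin{equation}\label{var}
\big|\varsigma_j-T_j^{1/2}\big|\le|I|\,\lambda\,\|\zeta\|_\infty .
\end{equation}
For $I=\{j\}$ we get $|\zeta_j|\prec T_j^{1/2}+\lambda|\zeta_j|$. Hence
\begin{equation}\label{GT}
|G_{ja}|^2\prec T_j,\qquad j\ne a.
\end{equation}

Suppose now that $\Lambda_o\prec\Phi$ for a deterministic $\Phi\ge M^{-1/2}$. Then $T_j\prec\Phi^2$. Put $D_j:=|G_{ja}|^2-|m|^2T_j$, and take $|I|=r:=\lfloor\lambda^{-1/2}\rfloor$. We have $G_{II}=m+O(r\lambda)$ as an operator on $\ell^\infty$. So \eqref{minor} gives $\|\zeta\|_\infty\prec\Phi$, and together with \eqref{var} it gives
\[
D_j=|m|^2\big(|\zeta_j|^2-\varsigma_j^2\big)+\Op(r\lambda\Phi^2),\qquad j\in I.
\]
By \eqref{LD}, applied conditionally on $G^{(I)}$ and without restricting to $\Omega$, the sum of the brackets over $j\in I$ is $\Op((\sum_j\varsigma_j^4)^{1/2})$. Hence, on $\Omega$ and uniformly in $I$,
\begin{equation}\label{group}
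\Big|\frac1r\sum_{j\in I}D_j\Big|\prec(r^{-1/2}+r\lambda)\Phi^2\le C\lambda^{1/4}\Phi^2 .
\end{equation}
The left side is bounded on $\Omega$, so this estimate also holds in every $L^p$, up to a factor $N^\eps$.

Fix $i$ and sample $j_1,\dots,j_r$ independently from the law $(s_{ij})_j$. These indices lie on one side. They are distinct and different from $a$, except with probability at most $r^2/M\le\lambda$. The sum $\sum_{j\ne a}s_{ij}D_j$ is the mean over this sample of $r^{-1}\sum_lD_{j_l}\mathbf 1(j_l\ne a)$. Use Minkowski's inequality, with \eqref{group} for the good samples and $|D_j|\prec\Phi^2$, $j\ne a$, for the others. Adding the term $j=a$, we obtain $|(SD)_i|\prec M^{-1}+\lambda^{1/4}\Phi^2$.

By definition $T=|m|^2ST+SD$. Iterate this $\ell$ times. By the Ward identity,
\[
(S^\ell T)_i\le\frac1K\sum_jT_j=\frac{\Im G_{aa}}{K\eta}.
\]
Together with \eqref{GT}, this shows that $\Lambda_o\prec\Phi$ implies $\Lambda_o\prec\Psi+\lambda^{1/8}\Phi$. Starting from $\Phi=1$, a bounded number of such steps gives $\Lambda_o\prec\Psi$.
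\end{proof}

\begin{lemma}\label{improve}
On $\Omega(z)$ we have $\Lambda\prec\Pi$, uniformly over those $z$ in the domain for which $\P(\Omega(z)^c)\le N^{-20}$. In parts (b) and (c), the claimed bound on the trace also holds at these $z$.
\end{lemma}

\begin{proof}
\emph{Part (a).} We argue as in \cite{EKYY}. Here $m^2$ stays away from $\pm1$. So $Q:=(1+m^2S)/2$ has norm at most $1-c$ on $\ell^2$ and at most $1$ on $\ell^\infty$. Hence $\|Q^k\|_{\ell^\infty\to\ell^\infty}\le\min\{1,\sqrt{2N}(1-c)^k\}$, and $(1-m^2S)^{-1}=\frac12\sum_kQ^k$ has norm $O(\log N)$ on $\ell^\infty$. By \eqref{sce} and Lemma \ref{off}, the vector $d:=(G_{ii}-m)_i$ satisfies
\[
(1-m^2S)d=O(\lambda\|d\|_\infty)+\Op(\Psi)
\]
on $\Omega$. This gives $\Lambda\prec\Psi$.

\emph{Parts (b) and (c).} Now $K\eta^4\ge M^2$, so $\Psi\le CM^{-1/2}$ and $\eta\ge N^{-1/4}$. Put $w_i:=\E v_i$. The assumption on $\P(\Omega^c)$ gives $|w_i-u|\le2\lambda$. We first show that
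\begin{equation}\label{vw}
\|v-w\|_\infty\prec M^{-1/2}\qquad\text{on }\Omega .
\end{equation}
Let primes refer to an independent copy of $H$. By Lemma \ref{off}, we have $1/v_i=\eta+(Sv)_i+\Op(M^{-1/2})$ on $\Omega$. Hence, on $\Omega\cap\Omega'$,
\[
v-v'=-u^2S(v-v')+O(\lambda\|v-v'\|_\infty)+\Op(M^{-1/2}).
\]
Iterate $\ell$ times. Lemma \ref{conc}, applied to the rows of $S^\ell$, gives $\|S^\ell(v-v')\|_\infty\prec1/M$. Since $\ell\lambda\to0$, we obtain $\|v-v'\|_\infty\prec M^{-1/2}$ on $\Omega\cap\Omega'$. Averaging over the independent copy proves \eqref{vw}, because the complement of $\Omega'$ contributes at most $\eta^{-1}N^{-20}$.

Next let $s_{ij}>0$, and use the notation of Lemma \ref{ranktwo}. We have
\[
J_{ij}-x-y=-\frac{(x+y)(2x+y)}\Delta,\qquad \E x=0,\qquad \E y=s_{ij}\,\E q .
\]
On $\Omega$, Lemma \ref{off} allows us to use \eqref{rt3}. As $|h|^2\prec s_{ij}$, we get $|J_{ij}-x-y|\prec s_{ij}/M$ there. In general, \eqref{rt2} and the bound $1/\eta$ on resolvent entries give
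\[
|J_{ij}-x-y|\le C|h|^2\eta^{-2}(1+|h|/\eta)^4 .
\]
The $L^2$ norm of the right side is at most $Cs_{ij}N^{3/2}$. So $\Omega^c$ contributes $O(s_{ij}N^{-8})$ to the expectation. By \eqref{rt3} and \eqref{vw},
\[
\E q=\E v_iv_j+\Op(M^{-1})=w_iw_j+\Op(M^{-1}).
\]
Therefore $\E J_{ij}=s_{ij}e^{\eps_{ij}}w_iw_j$ with deterministic $\eps_{ij}=\Op(1/M)$, where we set $\eps_{ij}:=0$ if $s_{ij}=0$. Since $J_{ij}=J_{ji}$, we have $\eps_{ij}=\eps_{ji}$ exactly.

The expectation of \eqref{flux} is thus the equation of Lemma \ref{stab}. Taking $p$ large and using $\|\theta\|_\infty\le(2N)^{1/p}\|\theta\|_p$, we get
\[
\|w-u\|_\infty\prec\frac1{M\sqrt{\eta+g}},\qquad |\langle w\rangle-u|\prec\frac1M+\frac1{M^2(\eta+g)} .
\]
In part (c), $w$ is constant on each side, and the lemma gives $\|w-u\|_\infty\prec1/M$ instead. Together with \eqref{vw} and Lemma \ref{off}, this proves $\Lambda\prec\Pi$ on $\Omega$. Finally, $|\langle v\rangle-\langle w\rangle|\prec1/M$ by Lemma \ref{conc}, which proves the bound on the trace.
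\end{proof}

It remains to show that $\Omega(z)$ holds with overwhelming probability. At $\eta=2$ all resolvents have norm at most $1/2$. The Ward identity, \eqref{ups}, \eqref{minor} and \eqref{LD} then give $\Lambda_o+\max_i|\Upsilon_i|\prec M^{-1/2}$. Since $|mG_{ii}|\le1/4$, \eqref{sce} gives $\Lambda\prec M^{-1/2}$ there.

Given $z$ in the domain, join $z_0:=E+2\ii$ to $z$ by at most $2N^3$ vertical steps $z_k\to z_{k+1}$ of length at most $N^{-3}$. All these points lie in the domain. The function $\Lambda$ is $2N^2$-Lipschitz, so $\Lambda(z_k)\le\lambda/2$ implies $\Omega(z_{k+1})$. Put $p_k:=\P(\Lambda(z_k)>\lambda/2)$ and fix $D\ge24$. Then $p_0\le N^{-D}$. As long as $p_k\le N^{-20}$, Lemma \ref{improve} applies at $z_{k+1}$, and since $\Pi\le\lambda^2$ it gives $p_{k+1}\le p_k+N^{-D}$.

By induction, $\P(\Omega(z)^c)\le3N^{3-D}$ for large $N$. As $D$ is arbitrary, Lemma \ref{improve} now proves Theorem \ref{upper}. \qed

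\end{document}
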